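# A Toda lattice approach to the attractive mean field game on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional quadratic mean field game with linear local attraction and no external potential, which is the focusing cubic Schrödinger equation in imaginary time. For a smooth initial density and any coupling strength, we find all infinite-horizon equilibria with bounded control. They correspond one-to-one to bounded Jacobi matrices. A matrix of finite size $k$ gives an equilibrium in closed form, which splits into exactly $k$ solitons if the initial density has compact support. A long finite horizon removes this multiplicity. If the initial density is smooth and exponentially localized, and the final cost is smooth, Lipschitz, convex and has a minimum, then the equilibrium with bounded control is unique for every large horizon. It forms a single soliton, whose formation and destruction are given, up to exponentially small errors, by the Burgers equation run forward and backward.

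---

Mean field games describe the Nash equilibria of a large population by a forward equation for the density of agents, coupled to a backward equation for their value function [1,2]. When agents dislike crowds, a monotonicity argument gives uniqueness, and over a long horizon the equilibrium stays near a stationary state [3]. When they attract each other, this argument is lost. Its conclusions survive if the attraction is weak compared with the noise [4]. In general, however, uniqueness is known for short horizons, while long horizons can produce multiple or oscillating equilibria [5,6].

Swiecicki, Gobron and Ullmo [7,8] treated the attractive case as a non-linear Schrödinger equation in imaginary time, using a change of variables due to Guéant [9]. They argued that the population gathers into a soliton, travels, and spreads again shortly before the end. They estimated the first and last stages with a Gaussian ansatz. In one dimension, with linear local interaction and no external potential, the equations have a Lax pair [10]. This does not by itself solve the game, because half of the data is unknown at each end of the time interval. In the weak noise theory of the KPZ equation, the same equations have been solved by inverse scattering for special boundary data [11], and minimizers of the action have been rigorously expressed through their scattering data [12]. To our knowledge, neither the set of all equilibria nor the validity of the soliton picture for a general initial density was known.

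We address both questions for this integrable game, for smooth data and bounded controls, with no smallness condition on the coupling. Theorem 1 gives all equilibria of the infinite-horizon game. They form an infinite-dimensional family, in which the population may break into any number of solitons. Theorem 2 concerns localized initial densities and Lipschitz final costs that do not push agents to infinity. It shows that every equilibrium with a long finite horizon forms one soliton, computes the initial and final stages, and proves uniqueness when the final cost is also convex. Neither theorem assumes that the equilibrium minimizes an action.

Several ingredients are known. The Toda lattice of Darboux transformations, its determinant solutions and their soliton asymptotics are classical [13–15]. The link between attractive interactions, rank-dependent drifts and the Burgers equation, which is our case $k=1$, appears in [16,17]. The new point in Theorem 1 is that *every* equilibrium comes from such a lattice. We prove this with an inequality of Li–Yau type [18], and the result is a non-linear counterpart of Widder's representation of positive ancient solutions of the heat equation [19]. Theorem 2 uses the path exchange of Karlin and McGregor [20] and a two-time variant of the virial identities of [7,21].

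We first define the game. An agent moves on $\mathbb R$ according to $dX=a\,dt+\sigma dW$ and minimizes the expectation of
$$\int_0^T\Big(\frac\mu2a^2-g\,m(X_t,t)\Big)dt+c(X_T),$$
where $m$ is the density of agents and $g>0$. We measure lengths in units of $\mu\sigma^4/g$, times in units of $2\mu^2\sigma^6/g^2$ and costs in units of $\mu\sigma^2$. If $u$ is the value function, then $\Phi=e^{-u}$ and $\Gamma=m/\Phi$ obey [7]
$$-\Phi_t=\Phi_{xx}+2m\Phi,\qquad \Gamma_t=\Gamma_{xx}+2m\Gamma. \tag{1}$$
With $b=\partial_x\log\Phi$, the optimal motion is $dX=2b\,dt+\sqrt2\,dW$, and
$$m_t=m_{xx}-2(bm)_x,\qquad -b_t=b_{xx}+2bb_x+2m_x. \tag{2}$$
The soliton of mass $M$ is $S_M(x)=\frac{M^2}{4}\cosh^{-2}(Mx/2)$.

Throughout, the initial probability density $\rho$ and the function $c'$ are smooth and bounded, with all their derivatives bounded. An *equilibrium* is a bounded classical solution $(m,b)$ of Eqs. (2) with $m(\cdot,0)=\rho$. It is defined either on $\mathbb R\times[0,T]$, with $b(\cdot,T)=-c'$, or on $\mathbb R\times[0,\infty)$, with no final condition.

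We use some standard facts of linear parabolic theory. The density $m(\cdot,t)$ is the law of $X_t$. It is positive for $t>0$ and bounded in terms of $\rho$ and $\sup|b|$. Each of Eqs. (2) is a heat equation whose source is the derivative of a bounded function. Repeated use of Duhamel's formula on unit time intervals therefore bounds all derivatives of $m$ and $b$ in terms of the data and $\sup|b|$, uniformly in $T$. Likewise, a solution bounded for $t\ge t_0$ has bounded derivatives for $t\ge t_1>t_0$.

We begin with the infinite horizon. A *Jacobi matrix* $J$ of size $k\in\{1,2,\dots,\infty\}$ is a bounded real symmetric tridiagonal matrix, with diagonal entries $b_0,b_1,\dots$ and positive off-diagonal entries $\sqrt{m_1},\sqrt{m_2},\dots$. If $k<\infty$ we set $m_k=0$. Consider the Toda lattice, with $x$ as evolution variable and a prescribed forcing $m_0$:
$$\partial_xb_n=m_{n+1}-m_n,\qquad \partial_xm_{n+1}=m_{n+1}(b_{n+1}-b_n),\qquad n\ge0. \tag{3}$$
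Let $A$ be the antisymmetric tridiagonal matrix with $A_{n,n+1}=\frac12\sqrt{m_{n+1}}$, and let $e_0$ be the first basis vector. Then Eq. (3) reads
$$\partial_xJ=[A,J]-m_0\,e_0e_0^{\mathsf T}. \tag{4}$$
For $m_0=\rho$, each Jacobi matrix $J^0$ thus gives a unique global solution $J(x)$ with $J(0)=J^0$, and $\|J(x)\|\le\|J^0\|+1$.

**Theorem 1.** *(a) For each Jacobi matrix $J^0$ there is exactly one infinite-horizon equilibrium with $b(x,0)=b_0(x)$. Every infinite-horizon equilibrium arises in this way from exactly one $J^0$.*

*(b) Suppose $J^0$ has size $k<\infty$. Let $f$ be the heat evolution, $f_t=f_{xx}$, of $f(x,0)=\exp(-\int_0^xb_{k-1})$. Put $\tau_0=1$ and $\tau_j=\det(\partial_x^{\,i+i'}f)_{0\le i,i'<j}$. Then*
$$m=\partial_x^2\log\tau_k,\qquad b=\partial_x\log(\tau_{k-1}/\tau_k). \tag{5}$$
*If $k=\infty$, the equilibrium is the locally uniform limit of those given by the finite truncations of $J^0$.*

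*(c) Suppose $k<\infty$ and $\rho$ has compact support. Let $\lambda_1^\pm<\dots<\lambda_k^\pm$ be the eigenvalues of $-J(x)$ for $x$ near $\pm\infty$. Put $M_i=\lambda_i^+-\lambda_i^-$ and $v_i=-\lambda_i^+-\lambda_i^-$. Then $M_i>0$, $\sum_iM_i=1$, and for some constants $x_i$,*
$$\Big\|m(\cdot,t)-\sum_{i=1}^kS_{M_i}(\cdot-v_it-x_i)\Big\|_{1}\to0\qquad(t\to\infty). \tag{6}$$

Through their spectral measures, Jacobi matrices correspond one-to-one to compactly supported probability measures on $\mathbb R$ [23]. Hence so do the equilibria. Part (c) also gives the constraint $|M_i-M_j|<|v_i-v_j|$ for $i\ne j$: groups of different sizes must separate fast enough.

The proof starts from the classical Darboux transformation. For smooth $m$ and $b$, put
$$E_1=m_t-m_{xx}+2(bm)_x,\qquad E_2=b_t+b_{xx}+2bb_x+2m_x,\qquad m^+=m+b_x.$$
Then
$$m^+_t+m^+_{xx}+2(bm^+)_x=E_1+\partial_xE_2. \tag{7}$$
If $m^+>0$, put $b^+=b+\partial_x\log m^+$. The corresponding expressions for $(m^+,b^+)$ are
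$$E_1^+=E_1+\partial_xE_2,\qquad E_2^+=E_2+\partial_x(E_1^+/m^+).$$
So $(m,b)$ solves Eqs. (2) if and only if $(m^+,b^+)$ does. Equation (3) says that $(m_{n+1},b_{n+1})=(m_n^+,b_n^+)$. To iterate the transformation we need to know that it preserves positivity.

**Lemma 1.** *Let $(m,b)$ be a smooth solution of Eqs. (2) on $\mathbb R\times[t_0,\infty)$, with $m\ge0$ and with $m$ and $m_x$ bounded. No bound on $b$ is assumed. Then $m+b_x\ge0$.*

*Proof.* Put $w=m+b_x$ and $\mathcal D=-\partial_t-\partial_x^2-2b\partial_x$. By Eqs. (2) and (7), $\mathcal Db=2m_x$ and $\mathcal Dw=2w(w-m)$. For $Q=w+\epsilon b^2$ with $0<\epsilon\le1/8$, we get
$$\mathcal DQ=2w(w-m)-2\epsilon(w-m)^2+4\epsilon bm_x.$$
Where $Q<0$ we have $w<0$, $|Q|\le|w|$ and $|b|\le\sqrt{|w|/\epsilon}$. Young's inequality gives there
$$\mathcal DQ\ge w^2-C_1\epsilon^{2/3},$$
with $C_1>0$ depending only on the bounds for $m$ and $m_x$.

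On $|x|<R$, $t_0\le t<R$, consider
$$\psi=\sqrt{2C_1}\,\epsilon^{1/3}+\frac{\Lambda R^2}{(R^2-x^2)^2}+\frac{\Lambda}{R-t}.$$
It satisfies $\psi_t+\psi_{xx}\le29\psi^2/\Lambda$ and $|\psi_x|\le4\psi^{3/2}/\sqrt\Lambda$. Choose $\Lambda$ so that $29/\Lambda+8/\sqrt{\epsilon\Lambda}\le1/2$.

The function $Q+\psi$ tends to $+\infty$ as $|x|\to R$ or $t\to R$. If it has a zero, take one with the largest $t$. At that point $\mathcal D(Q+\psi)\le0$. Also $\psi=|Q|\le|w|$, so $\mathcal D\psi\ge-w^2/2$. This gives $w^2\le2C_1\epsilon^{2/3}<\psi^2$, a contradiction. Hence $Q>-\psi$. Let $R\to\infty$, then $\epsilon\to0$. ∎

*Proof of Theorem 1.* We first attach a Jacobi matrix to a given equilibrium. Set $(m_0,b_0)=(m,b)$ and $z=1+\sup|b|+2\sqrt{\sup m}$. At each fixed $t>0$ consider the Riccati equations
$$\partial_xp_n=p_n^2-(z-b_n)p_n+m_n. \tag{8}$$
For $n=0$ the right side is negative at $p_0=\sqrt{\sup m}$ and positive at $p_0=2z$. The interval between these values is therefore invariant as $x$ decreases. Sending the starting point to $+\infty$ gives a positive solution $p_0$ on all of $\mathbb R$. Every argument involving $p_n$ is also applied to the reflected solution $(m_n,-b_n)(-x,t)$.

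Assume inductively that, for $t>0$, the pair $(m_n,b_n)$ is a smooth solution of Eqs. (2) with $m_n>0$, and that Eq. (8) has a positive solution on $\mathbb R$. Assume also that $m_n$ and $\partial_xm_n$ are bounded on every region $t\ge t_0>0$. Lemma 1 gives $m_{n+1}:=m_n+\partial_xb_n\ge0$. With $y=z-b_n-p_n$, we have
$$\partial_xp_n=m_n-yp_n,\qquad \partial_xy=yp_n-m_{n+1}. \tag{9}$$
If $y$ were negative at a point, it would stay negative to the right. There $P=-yp_n>0$ would satisfy $\partial_xP\ge P(p_n+|y|)\ge2P^{3/2}$, and would blow up at a finite $x$. Hence $y\ge0$, so $b_n\le z$. By reflection, $|b_n|\le z$.

The pair $(m_n,b_n)$ is now bounded away from $t=0$, and so are all its derivatives. In particular this holds for $m_{n+1}$ and $\partial_xm_{n+1}$. By Eq. (7), $m_{n+1}$ solves a linear backward parabolic equation. If it vanishes at one point, it vanishes at all later times by the strong maximum principle, and at all earlier times by uniqueness. In that case we stop and set $k=n+1$.

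Otherwise $m_{n+1}>0$ everywhere, and Eq. (9) forces $y>0$. Put $b_{n+1}=b_n^+$ and $p_{n+1}=m_{n+1}/y$. Equations (3) and (9) show that $p_{n+1}$ solves Eq. (8) at level $n+1$, which completes the induction.

We have obtained $z-b_n\ge p_n+m_{n+1}/p_{n+1}$, with the last term omitted if $n=k-1$. For any real sequence $\xi$,
$$2\sqrt{m_{n+1}}\,|\xi_n\xi_{n+1}|\le\frac{m_{n+1}}{p_{n+1}}\,\xi_n^2+p_{n+1}\xi_{n+1}^2.$$
Summing over $n$ gives $J(x,t)\le z$. By reflection, $\|J(x,t)\|\le z$.

Inserting Eq. (3) in Eqs. (2) at level $n$ gives
$$\begin{aligned}\partial_tb_n&=2b_nm_n-\partial_xm_n-m_{n+1}(b_n+b_{n+1}),&&n\ge0,\\ \partial_tm_n&=m_n\,(m_{n-1}-m_{n+1}+b_{n-1}^2-b_n^2),&&n\ge1,\end{aligned} \tag{10}$$
where $\partial_xm_n=m_n(b_n-b_{n-1})$ for $n\ge1$. Thus $b_n$ and $\log m_{n+1}$ are Lipschitz in $t$. The matrix $J(x,t)$ extends to $t=0$ with the same size, and there it solves Eq. (3) with $m_0=\rho$. So the equilibrium arises from $J^0=J(0,0)$. This matrix is unique, since Eq. (3) determines all entries successively from $\rho$ and $b(\cdot,0)$.

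Equations (10) also turn the game into an initial value problem. Take two equilibria with the same $b(\cdot,0)$, hence the same $J(\cdot,0)$. Write $\delta$ for differences, and put
$$d(t)=\sup_{x,\,n\ge0}\big(|\delta b_n|+|\delta m_n|\big)+\sup_x|\delta m_x|.$$
Since $(bm)_x=b_0m_x+(m_1-m)m$, the difference of this term is at most $Cd(t)$. Equations (10) and Duhamel's formula for $m$ give
$$d(t)\le C\int_0^t\big(1+(t-s)^{-1/2}\big)d(s)\,ds.$$
Hence $d=0$, which proves uniqueness in (a).

We next construct the equilibrium for $k<\infty$. Sylvester's identity states that $\tau_j\partial_x^2\tau_j-(\partial_x\tau_j)^2=\tau_{j+1}\tau_{j-1}$. With Eq. (3), induction on $j=1,\dots,k$ shows that at $t=0$ we have $\tau_j>0$ and
$$m_{k-j}=\partial_x^2\log\tau_j=\frac{\tau_{j+1}\tau_{j-1}}{\tau_j^2},\qquad b_{k-j}=\partial_x\log\frac{\tau_{j-1}}{\tau_j}. \tag{11}$$
In particular $\tau_{k+1}$ has the sign of $\rho$. The Hankel matrix $(\partial_x^{\,i+i'}f)_{0\le i,i'\le k}$ is therefore positive semidefinite at $t=0$, and definite where $\rho>0$. Its entries grow at most exponentially. At a time $t>0$ it is a Gaussian average of its initial values, so it is positive definite everywhere.

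Thus Eq. (11) defines smooth functions for $t>0$, which satisfy Eq. (3) and have $m_0,\dots,m_{k-1}>0$. The pair $(m_{k-1},b_{k-1})=(\partial_x^2\log f,-\partial_x\log f)$ solves Eqs. (2), because $f$ solves the heat equation. By the Darboux transformation, so do all the pairs down to $(m_0,b_0)$.

To bound them, define a linear functional on polynomials by $\ell(\lambda^j)=\partial_x^jf(x,t)$. It gives a scalar product $\ell(PQ)$ on polynomials of degree less than $k$. In the basis of orthonormal polynomials, the form $\ell(\lambda PQ)$ is tridiagonal. By the standard determinant formulas [23], its diagonal entries are $\partial_x\log(\tau_{j+1}/\tau_j)$ and its squared off-diagonal entries are $\tau_{j+1}\tau_{j-1}/\tau_j^2$. It is therefore unitarily equivalent to $-J(x,t)$. So $\|J(x,t)\|\le\|J^0\|+1$ is equivalent to
$$|\ell(\lambda P^2)|\le(\|J^0\|+1)\,\ell(P^2)\qquad\text{for all real }P\text{ with }\deg P<k. \tag{12}$$
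This holds at $t=0$ and is preserved by Gaussian averaging. Hence $|b|\le\|J^0\|+1$.

A nonnegative solution of a Fokker–Planck equation with bounded drift is determined by its initial value [22]. So $m$ is the bounded solution, and Eq. (5) defines an equilibrium.

If $k=\infty$, the equilibria of the truncations of $J^0$ all satisfy $|b|\le\|J^0\|+1$. Their derivatives are uniformly bounded, so a subsequence converges to an equilibrium. The corresponding solutions of Eq. (3) converge entrywise to $J(x)$, by compactness and uniqueness of bounded solutions. The limit therefore has $b(x,0)=b_0(x)$, and by uniqueness the whole sequence converges. This proves (a) and (b).

For (c), the eigenvalues of $-J(x)$ are simple, and their normalized eigenvectors $\psi_i$ have $\psi_i\cdot e_0\ne0$. By Eq. (4), their derivatives are $\rho\,(\psi_i\cdot e_0)^2$. Hence $M_i>0$ and $\sum_iM_i=1$.

Gauss quadrature [23] represents $\ell$, in degrees up to $2k-1$, by positive weights at these eigenvalues. In particular $\ell$ vanishes on the characteristic polynomial of $-J(x)$. On either side of the support of $\rho$, this is a differential equation for $f(\cdot,0)$ with constant coefficients. We obtain $f(x,0)=\sum_i\omega_i^\pm e^{\lambda_i^\pm x}$ near $\pm\infty$, with $\omega_i^\pm>0$.

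Let $t\ge1$ and $|x|\le Ct$. The heat evolution of $e^{\lambda x}1_{x>0}$ and its derivatives are $O(e^{-x^2/4t})$ if $x+2\lambda t\le0$. Otherwise they differ from those of $e^{\lambda x+\lambda^2t}$ by such a term. The left half-line is symmetric, and a bounded compactly supported function contributes $O(e^{-x^2/4t})$. Thus
$$e^{x^2/4t}\,\partial_x^jf=\sum\omega\,\lambda^j\,e^{(x+2\lambda t)^2/4t}+O(1), \tag{13}$$
where the sum runs over the $\lambda_l^+>-x/2t$ and the $\lambda_l^-<-x/2t$.

Each term of Eq. (13) contributes a rank one matrix to the Hankel matrix. So $e^{kx^2/4t}\tau_k$ is a polynomial of degree at most $k$ in the weights $\omega e^{(x+2\lambda t)^2/4t}$, affine in each of them. Its coefficients are bounded, and those of degree $k$ are squared Vandermonde determinants.

Take $x=v_it+\xi$ with $\xi$ bounded. The weight of $\lambda$ is then of order $e^{t(\lambda+v_i/2)^2}$. The $k-1$ largest weights belong to $\lambda_l^-$ for $l<i$ and $\lambda_l^+$ for $l>i$. Next come $\lambda_i^-$ and $\lambda_i^+$, both with weights of order $e^{tM_i^2/4}$. All others are exponentially smaller. Two monomials dominate, and
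$$\log\tau_k=(\text{affine function of }\xi)+\log\cosh\big(M_i(\xi-x_i)/2\big)+o(1).$$
Hence $m(v_it+\xi,t)\to S_{M_i}(\xi-x_i)$ in distributions, and locally uniformly because $m_x$ is bounded. The $v_i$ are distinct and the $M_i$ add up to the whole mass, so Eq. (6) follows. ∎

We now turn to a finite horizon, and ask which of these equilibria it selects. From here on we assume that, for some $\epsilon_0>0$,
$$\int\Big(e^{\epsilon_0|x|}\rho+\frac{\rho'^2}{\rho}\Big)dx<\infty,\qquad \inf_x\,xc'(x)>-\infty. \tag{14}$$
The quotient is taken to be zero where $\rho=0$. Gaussian, $\cosh^{-2}$ and smooth compactly supported densities are allowed. The condition on $c$ holds if $c$ is convex and has a minimum, and more generally if $xc'(x)\ge0$ for large $|x|$.

Let $\bar x$ be the mean of $\rho$. For a probability density $\nu$, put
$$F_\nu(x)=\int_{-\infty}^x\nu-\frac12,\qquad \mathcal B_t\nu=\partial_x^2\log\Big(e^{t\partial_x^2}\exp\int_0^xF_\nu\Big). \tag{15}$$
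By the Cole–Hopf formula, $F=F_{\mathcal B_t\nu}$ solves the Burgers equation $F_t=F_{xx}+2FF_x$.

**Theorem 2.** *Assume Eq. (14) and fix $0<\theta\le1/2$. An equilibrium exists for every $T$. There are $T_0,\gamma,C>0$, depending only on $\rho$, $c$ and $\theta$, such that the following holds for $T\ge T_0$.*

*(a) In every equilibrium the mean position is $\bar x+2\beta t$, for a constant $|\beta|\le C/\sqrt T$. With $\nu=m(\cdot,T)$, and for all $x$,*
$$|m(x,t)-(\mathcal B_t\rho)(x-2\beta t)|\le e^{-\gamma T}\qquad\text{if }t\le(1-\theta)T, \tag{16}$$
$$|m(x,t)-(\mathcal B_{T-t}\nu)(x+2\beta(T-t))|\le e^{-\gamma T}\qquad\text{if }t\ge\theta T. \tag{17}$$
*The final density satisfies*
$$\|\nu'+(F_\nu+c'+\beta)\nu\|_1\le e^{-\gamma T}. \tag{18}$$

*(b) If $c$ is convex, the equilibrium is unique.*

*(c) If $c=0$, then $\beta=0$, and for $t\ge\theta T$,*
$$\Big|m(x,t)-\partial_x^2\log\Big(\cosh\frac{x-\bar x}{2}+e^{(t-T)/4}\Big)\Big|\le e^{-\gamma T}. \tag{19}$$

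This gives the three stages proposed in [7], in the absence of an external potential. Up to a constant factor, $\exp\int_0^xF_\rho$ equals $\cosh\frac{x-\bar x}2+O(e^{(1/2-\epsilon)|x|})$ for some small $\epsilon>0$. Equation (15) then shows that $\mathcal B_t\rho$ converges exponentially to $S_1(x-\bar x)$. So Eq. (16) describes the formation and propagation of one soliton, and Eqs. (17)–(19) describe its destruction.

As $T\to\infty$, every finite-horizon density tends to $\mathcal B_t\rho$, which is the member of Theorem 1 with $k=1$ and zero velocity. For $c=0$ the final profile is $\frac18\cosh^{-2}\frac{x-\bar x}4$. It is exactly twice as wide as the soliton, whereas the Gaussian ansatz of [7] gave a factor of about $1.43$.

The proof rests on two currents, which measure the errors in the forward and backward Burgers equations. Put $F(\cdot,t)=F_{m(\cdot,t)}$, $B=b+F$ and $\mathcal L=\partial_t+\partial_x^2+2b\partial_x$. Then $\mathcal LF=2m_x=-\mathcal Lb$, and the game is equivalent to
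$$F_t=F_{xx}-2bF_x,\qquad \mathcal LB=0,\qquad b=B-F, \tag{20}$$
with $F(\cdot,0)=F_\rho$ and $B(\cdot,T)=F(\cdot,T)-c'$. The maximum principle gives $|b|\le b_*:=1+\sup|c'|$. All equilibria therefore have uniformly bounded derivatives.

Equation (20) also gives existence. For a continuous $b$ with $|b|\le b_*$, solve the two linear equations and return $B-F$. This map preserves the bound, is continuous for locally uniform convergence, and has a uniformly Hölder image. The Schauder–Tychonoff theorem gives a fixed point, which is smooth by parabolic regularity.

Since $B(X_t,t)$ is a martingale and $\int Fm=0$, the quantity $\beta=\int bm=\int Bm$ is constant in time. Thus $\mathbb EX_t=\bar x+2\beta t$. Define
$$j_+=(F+b-\beta)m,\qquad j_-=m_x+(F-b+\beta)m. \tag{21}$$
Then $j_++j_-=m_x+2Fm$, and
$$F_t=F_{xx}+2(F-\beta)F_x-2j_+,\qquad -F_t=F_{xx}+2(F+\beta)F_x-2j_-. \tag{22}$$
The function inside the norm in Eq. (18) is $j_-(\cdot,T)$.

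We will use the $L^1$ contraction property of the Burgers equation. If two bounded solutions of $F_t=F_{xx}+2(F-\beta)F_x+r$ have the same $\beta$, then
$$\|\delta F(t)\|_1\le\|\delta F(0)\|_1+\int_0^t\|\delta r(s)\|_1\,ds. \tag{23}$$
We pass from $F$ to $m$ with the interpolation inequality
$$\|\phi'\|_\infty\le C\|\phi\|_1^{1/3}\|\phi''\|_\infty^{2/3}. \tag{24}$$

Both currents are covariances. Write $\mathcal Mj=j_t-j_{xx}+2(bj)_x$. Then $\mathcal Mm_x=-2(mb_x)_x$, and $\mathcal M(\phi m)=m\mathcal L\phi-2(m\phi_x)_x$ for any smooth $\phi$. Taking $\phi=F-b+\beta$ gives $\mathcal Mj_-=0$. So $j_-$ solves the same Fokker–Planck equation as $m$. By Eq. (14), its initial value is $\zeta\rho$, where $\zeta$ has mean zero and is bounded in $L^2(\rho)$. Together with the martingale property of $B$, this gives, for test functions $\phi$,
$$\int\phi\,j_+(t)=\mathrm{Cov}\big(\phi(X_t),B(X_T,T)\big),\qquad \int\phi\,j_-(t)=\mathrm{Cov}\big(\zeta(X_0),\phi(X_t)\big). \tag{25}$$
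In particular $j_-$, and hence $m_x$, has finite moments of all orders. This justifies the integrations by parts below.

Let $X'$ be an independent copy of $X$. Let $N(s,t)$ be the event that the two agents do not meet during $[s,t]$, and let $\pi(s,t)$ be its probability. Exchanging the paths after their first meeting in $[s,t]$ preserves their joint law and reverses the sign of $\psi(X_t)-\psi(X_t')$. Therefore
$$\mathrm{Cov}\big(\phi(X_s),\psi(X_t)\big)=\tfrac12\,\mathbb E\big[(\phi(X_s)-\phi(X_s'))(\psi(X_t)-\psi(X_t'));\,N(s,t)\big]. \tag{26}$$
Hölder's inequality and $\mathbb EX_t^4\le CT^4$ now give, for $T\ge1$,
$$\|j_+(t)\|_1\le C\pi(t,T),\qquad \|j_-(t)\|_1\le C\pi(0,t)^{1/2},\qquad \|xj_-(t)\|_1\le CT\pi(0,t)^{1/4}. \tag{27}$$

The main task is thus to show that two agents meet with high probability, in every equilibrium. We first get a qualitative bound and then an exponential one. All estimates below hold for large $T$, uniformly over equilibria. The constants $C$ and $\gamma>0$ may change from line to line.

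**Lemma 2.** *We have $\mathbb EX_T^2\le CT$ and $|\beta|\le C/\sqrt T$. Outside a set of times of measure $o(T)$, we have $\|j_+\|_1+\|j_-\|_1=o(1)$.*

*Proof.* Let $\phi$ be smooth, Lipschitz and nondecreasing, and put $h(x,t)=\mathbb E[\phi(X_T)\mid X_t=x]$. Then $\mathcal Lh=0$. Also $h_x\ge0$, because paths driven by the same noise do not cross. Put
$$K(t)=\int xhm=\mathbb E[X_t\phi(X_T)],\qquad Y(t)=\int Fhm.$$
The equation $\mathcal Mj_-=0$ shows that $\kappa=2\int h(j_--\beta m)$ is constant in time. Itô's formula and integration by parts give
$$K'=2\int(hb+h_x)m=2Y-\kappa,\qquad Y'=2\int(hm_x+mh_x)m=\int m^2h_x\ge0. \tag{28}$$
So $K$ is convex. For $\phi(x)=x$ we have $K'(T)=2\int(1-xc')m\le C$, by Eq. (14). Thus $\mathbb EX_T^2\le\mathbb E[X_0X_T]+CT$, which gives the first two claims.

Now take $\phi=F(\cdot,T)$. The rank $R_t=F(X_t,t)$ is uniform on $(-\frac12,\frac12)$. Agents that do not meet keep their order, so Eq. (26) gives
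$$\begin{aligned}K(t)&=\tfrac12\mathbb E\big[|X_t-X_t'|\,|R_T-R_T'|;N(t,T)\big],\\ Y(t)&=\tfrac12\mathbb E\big[|R_t-R_t'|\,|R_T-R_T'|;N(t,T)\big].\end{aligned} \tag{29}$$
We have $\mathbb P(|R_t-R_t'|\le\epsilon)\le2\epsilon$ at every time. Taking $\epsilon=\pi(t,T)/8$ yields
$$\pi(t,T)^3/256\le Y(t)\le\pi(t,T). \tag{30}$$

Since the drift is bounded, two agents at distance at most $L$ meet within one unit of time with probability at least some $q(L)>0$. Decomposing according to the time of their first meeting after $s$, we get, for $s+n\le T$,
$$\sum_{i=0}^{n-1}\mathbb P\big(N(s,s+i),\ |X_{s+i}-X_{s+i}'|\le L\big)\le1/q(L). \tag{31}$$

Take $s=n=\lfloor\sqrt T\rfloor$. We have $K(0)\le C$ and $K(T)\le C\sqrt T$, so convexity gives $K\le C$ on $[0,2s]$. For $s\le t\le2s$, distinguish whether or not $|R_T-R_T'|\le L^{-1/2}$. Equation (29) gives
$$\mathbb P\big(N(s,T),\ |X_t-X_t'|>L\big)\le(2+2K(t))L^{-1/2}.$$
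With Eq. (31), this shows that $\pi(s,T)\le1/(nq(L))+CL^{-1/2}$ for every $L$. Hence $Y(s)=o(1)$.

This smallness propagates almost to the end. By Eq. (28),
$$0\le K(s)\le C+s\,(2Y(s)-\kappa),$$
so $\kappa\le o(1)$. Convexity and $K\ge0$ also give
$$2Y(t)-\kappa=K'(t)\le\frac{C\sqrt T}{T-t}.$$
By Eqs. (30) and (27), $\|j_+(t)\|_1=o(1)$ uniformly for $t\le T_2:=T-T^{2/3}$.

Finally, compare $F$ with the stationary solution $\frac12\tanh(x/2)$ using Eq. (23), with source $r=-2\beta m-2j_+$. Since $\|r\|_1=o(1)$ up to time $T_2$, there are integers $T_1\to\infty$, $T_1\le\sqrt T$, such that $\mathbb E|X_t|\le C$ for $t\le T_1$. Equation (31) with $s=0$ gives $\pi(0,T_1)\le1/(T_1q(L))+C/L$ for every $L$. So $\|j_-(t)\|_1=o(1)$ for $t\ge T_1$, and both currents are small on $[T_1,T_2]$. ∎

**Lemma 3.** *If $t-s\ge\theta T$, then $\pi(s,t)\le e^{-\gamma T}$.*

*Proof.* At the times given by Lemma 2, integrating $j_++j_-=m_x+2Fm$ gives $F_x=\frac14-F^2+o(1)$, uniformly in $x$. Solve this equation from the median and use the monotonicity of $F$ in the tails. It follows that $m$ is uniformly within $o(1)$ of a translate of $S_1$. At these times we also have
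$$\int m^2=\int m\,dF=\tfrac16+o(1),\qquad \int mb^2=\int mF^2+o(1)=\tfrac1{12}+o(1).$$
Normalize $\Phi$ by $\Phi(\cdot,T)=e^{-c}$. Itô's formula and Lemma 2 give
$$\mathbb E\log\Phi(X_0,0)=-\mathbb Ec(X_T)+\int_0^T\!\!\int(2m^2-mb^2)=\frac T4+o(T).$$
Since $|\partial_x\log\Phi|\le b_*$, we get $\log\Phi(x,0)\ge T/4-b_*|x|-o(T)$.

Let $\mathbb W_x$ be the law of $x+\sqrt2W$. By Girsanov's theorem, the law of $X$ is
$$\frac{\rho(x)\,dx}{\Phi(x,0)}\,\exp\Big(2\int_0^Tm(X_{t'},t')\,dt'-c(X_T)\Big)\,\mathbb W_x(dX). \tag{32}$$
Put $\epsilon=\theta/(16b_*)$. Except with probability $e^{-\gamma T}$, both agents start in $[-\epsilon T,\epsilon T]$ and end in $[-CT,CT]$. By Eq. (32), the remaining part of $\pi(s,t)$ equals $\langle\phi_0\otimes\phi_0,\,U(\phi_1\otimes\phi_1)\rangle$, where
$$\phi_0=\frac{\rho\,1_{|x|\le\epsilon T}}{\Phi(\cdot,0)},\qquad \phi_1=e^{-c}\,1_{|x|\le CT}.$$
Here $U$ is the Feynman–Kac propagator on $L^2(\mathbb R^2)$ for two copies of $\partial_x^2+2m$, with a Dirichlet condition on the diagonal during $[s,t]$.

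We have $\|\phi_0\|_2\le e^{-T/4+b_*\epsilon T+o(T)}$. Equation (14) implies $c(x)\ge-C\log(2+|x|)$, so $\|\phi_1\|_2\le e^{o(T)}$. By the $L^2$ energy estimate, $\log\|U\|$ is at most the time integral of the top of the spectrum of the generator.

The Pöschl–Teller operator $\partial_x^2+2S_1$ has spectrum $(-\infty,0]\cup\{\frac14\}$, and the eigenvalue is simple. For two copies of it the top of the spectrum is $\frac12$. With the Dirichlet condition, each half-plane is equivalent to the space of antisymmetric functions. Only one particle can then occupy the bound state, and the top is $\frac14$. Replacing $S_1$ by $m$ changes these values by $o(1)$ at the times of Lemma 2, and by $O(1)$ at the others. Hence
$$\log\|U\|\le\frac T2-\frac{t-s}4+o(T).$$
The scalar product is therefore at most $\exp(2b_*\epsilon T-\theta T/4+o(T))=\exp(-\theta T/8+o(T))$. ∎

It remains to see that Eq. (18) determines the final density stably when $c$ is convex.

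**Lemma 4.** *Let $c$ be convex. Let $\nu_1,\nu_2$ be smooth Lipschitz probability densities with $\int|x|\nu_i\le C\sqrt T$. Define $\beta_i$ by $\int x\nu_i=\bar x+2T\beta_i$, and put $j_i=\nu_i'+(F_{\nu_i}+c'+\beta_i)\nu_i$. Then*
$$\|F_{\nu_1}-F_{\nu_2}\|_1+|\beta_1-\beta_2|\le e^{C'\sqrt T}\int(1+|x|)\,|j_1-j_2|.$$

*Proof.* Put $\phi=F_{\nu_1}-F_{\nu_2}$. We may assume $\delta\beta=\beta_1-\beta_2\ge0$, so that $\int\phi=-2T\delta\beta\le0$. Let $\bar\nu$ be the average of the $\nu_i$, and $G$ the average of the functions $F_{\nu_i}+c'+\beta_i$. Subtracting the two equations gives
$$(\phi'+G\phi)'=c''\phi-\delta\beta\,\bar\nu+\delta j.$$
Write $\phi_\pm=\max(\pm\phi,0)$. Kato's inequality and $c''\ge0$ give, in distributions,
$$(\phi_-'+G\phi_-)'\ge\delta\beta\,\bar\nu\,1_{\phi<0}-|\delta j|,\qquad (\phi_+'+G\phi_+)'\ge-\delta\beta\,\bar\nu-|\delta j|. \tag{33}$$
The functions $\phi_\pm'+G\phi_\pm$ vanish at infinity.

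Take $L$ to be a large multiple of $\sqrt T$, so that each $\nu_i$ gives mass at least $\frac34$ to $[-L,L]$. The function $G$ is bounded. By Eq. (14) and $|\beta_i|\le C/\sqrt T$, it satisfies $G\ge\frac18$ for $x\ge L$ and $G\le-\frac18$ for $x\le-L$.

Suppose that $\psi$ is one of $\phi_\pm$, that $(\psi'+G\psi)'\ge-r$ with $r\ge0$, and that $\psi(x_0)=0$ for some $|x_0|\le L$. Then $\psi'+G\psi\le\int_x^\infty r$. For $x>x_0$ this gives
$$\psi(x)\le e^{CL}\int_{x_0}^xe^{-(x-y)/8}\Big(\int_y^\infty r\Big)dy.$$
The left side of $x_0$ is symmetric, and so
$$\|\psi\|_1\le e^{CL}\int(1+|x|)\,r. \tag{34}$$

If $\phi\ge0$ somewhere in $[-L,L]$, apply Eq. (34) to $\phi_-$ with $r=|\delta j|$. The claim follows from $2T\delta\beta\le\|\phi\|_1\le2\|\phi_-\|_1$.

Otherwise $\phi<0$ on $[-L,L]$. Integrating the first inequality of Eq. (33) gives $\frac34\delta\beta\le\|\delta j\|_1$. Apply Eq. (34) to $\phi_+$ with $r=\delta\beta\,\bar\nu+|\delta j|$, and use $\|\phi\|_1=2\|\phi_+\|_1+2T\delta\beta$. ∎

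*Proof of Theorem 2.* Existence and the bound on $\beta$ have been shown. Lemma 3 and Eq. (27) give
$$\|j_+(t)\|_1\le e^{-\gamma T}\ \ \text{for }t\le(1-\theta)T,\qquad \|(1+|x|)j_-(t)\|_1\le e^{-\gamma T}\ \ \text{for }t\ge\theta T.$$
At $t=T$ this gives Eq. (18). Apply Eq. (23) to the two equations (22), the first forward from $0$ and the second backward from $T$. Then Eq. (24) gives Eqs. (16) and (17), which proves (a).

If $c=0$, then $b(\cdot,T)=0$, so $\beta=0$. The density $\nu_2=\frac18\cosh^{-2}\frac{x-\bar x}4$ has mean $\bar x$ and satisfies $\nu_2'+F_{\nu_2}\nu_2=0$. By Lemma 4 and Eqs. (23)–(24), it can replace $\nu$ in Eq. (17). Since $\exp\int_0^xF_{\nu_2}$ is proportional to $\cosh\frac{x-\bar x}2+1$, we obtain (c).

For (b), take two equilibria and put $\Delta=\int_0^T\|\delta m(t)\|_\infty dt$. The Feynman–Kac formula gives $|\delta\log\Phi|\le2\Delta$. By Eq. (32), the logarithm of the relative density of the two path laws is at most $4\Delta$ in absolute value. The same holds for paths started at any point and time. Since $|e^y-1|\le|y|(e^y+1)$, every integrable functional $Z$ of two independent paths satisfies
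$$|\mathbb E_1Z-\mathbb E_2Z|\le8\Delta\,(\mathbb E_1|Z|+\mathbb E_2|Z|). \tag{35}$$

It follows that $\delta m$ and $\delta F$ are uniformly bounded by $C\Delta$. The martingale property then gives the same bound for $\delta B$, and hence for $\delta b$, $\delta\beta$ and $\delta\zeta$. The differences solve
$$(\partial_t-\partial_x^2)\delta m=-2\partial_x\delta(bm),\qquad (-\partial_t-\partial_x^2)\delta b=\partial_x\delta(b^2+2m),$$
with $\delta m(\cdot,0)=0$ and $\delta b(\cdot,T)=0$. This is a linear system with smooth bounded coefficients, so parabolic regularity also gives $\|\delta m_x\|_\infty\le C\Delta$.

Now express the currents through Eqs. (25) and (26). Each is an expectation restricted to an event $N(s,t)$, which has exponentially small probability in both equilibria. Equation (35), the bounds on $\delta B$ and $\delta\zeta$, and Hölder's inequality as in Eq. (27) give
$$\|\delta j_+(t)\|_1\le\Delta e^{-\gamma T}\ \ \text{for }t\le T/2,\qquad \|(1+|x|)\,\delta j_-(t)\|_1\le\Delta e^{-\gamma T}\ \ \text{for }t\ge T/2.$$
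Lemma 4 yields $\|\delta F(T)\|_1+|\delta\beta|\le\Delta e^{-\gamma T}$.

Apply Eq. (23) forward on $[0,T/2]$ and backward on $[T/2,T]$, counting the terms $\mp2\,\delta\beta\,m$ as part of the source. This gives $\|\delta F(t)\|_1\le\Delta e^{-\gamma T}$ for all $t$. By Eq. (24), $\|\delta m(t)\|_\infty\le C\Delta e^{-\gamma T/3}$, and therefore
$$\Delta\le CTe^{-\gamma T/3}\,\Delta.$$
For large $T$ this forces $\Delta=0$. The two densities coincide, and so do the controls. ∎

In summary, positivity and an infinite horizon place every bounded equilibrium of this game on a Toda lattice, which turns the forward-backward system into an initial value problem. Under Eq. (14), a long finite horizon selects one member of this family, and for a convex final cost the finite-horizon equilibrium is itself unique. The results are restricted to one dimension, linear attraction and no external potential. The threshold $T_0$ depends on the rescaled data, and so on $g$: Theorem 2 concerns long horizons at any fixed coupling, and does not cover the limit $g\to\infty$ at fixed horizon. The size of $T_0$ and the long-time behavior of the equilibria with $k=\infty$ are not determined here.

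---

[1] J.-M. Lasry and P.-L. Lions, Jpn. J. Math. **2**, 229 (2007).

[2] M. Huang, R. P. Malhamé and P. E. Caines, Commun. Inf. Syst. **6**, 221 (2006).

[3] P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, SIAM J. Control Optim. **51**, 3558 (2013).

[4] M. Cirant and A. Porretta, *Long time behaviour and turnpike solutions in mildly non-monotone mean field games*, arXiv:2101.09965.

[5] M. Bardi and M. Fischer, ESAIM Control Optim. Calc. Var. **25**, 44 (2019).

[6] M. Cirant, J. Differential Equations **266**, 8067 (2019).

[7] I. Swiecicki, T. Gobron and D. Ullmo, *An [imaginary time] Schrödinger approach to mean field games*, arXiv:1511.00602.

[8] D. Ullmo, I. Swiecicki and T. Gobron, *Quadratic mean field games*, arXiv:1708.07730.

[9] O. Guéant, Math. Models Methods Appl. Sci. **22**, 1250022 (2012).

[10] T. Bonnemain, T. Gobron and D. Ullmo, *Lax connection and conserved quantities of quadratic mean field games*, arXiv:2008.07766.

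[11] A. Krajenbrink and P. Le Doussal, Phys. Rev. Lett. **127**, 064101 (2021).

[12] L.-C. Tsai, *Integrability in the weak noise theory*, arXiv:2204.00614.

[13] A. B. Shabat and R. I. Yamilov, Leningrad Math. J. **2**, 377 (1991).

[14] J. Satsuma, K. Kajiwara, J. Matsukidaira and J. Hietarinta, J. Phys. Soc. Jpn. **61**, 3096 (1992).

[15] G. Biondini and Y. Kodama, J. Phys. A **36**, 10519 (2003).

[16] P. Le Doussal, *Ranked diffusion, delta Bose gas and Burgers equation*, arXiv:2108.09515.

[17] L.-C. Tsai, *High moments of the SHE in the clustering regimes*, arXiv:2304.14375.

[18] P. Li and S.-T. Yau, Acta Math. **156**, 153 (1986).

[19] D. V. Widder, Trans. Amer. Math. Soc. **109**, 121 (1963).

[20] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[21] M. Cirant and D. Ghilli, *Existence and non-existence for time-dependent mean field games with strong aggregation*, arXiv:2011.00798.

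[22] D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968).

[23] N. I. Akhiezer, *The Classical Moment Problem* (Oliver and Boyd, Edinburgh, 1965).
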